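# When Can a Prior-Free Pay-Per-Action Mechanism Beat the Second Price?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the repeated sale of an item to agents whose private values change over time and are reported after consumption. Nazerzadeh, Saberi and Vohra gave a prior-free, asymptotically incentive compatible mechanism that earns the revenue of the repeated second-price auction. We show that whether this revenue can be improved depends on how much an agent may gain by lying over $T$ periods, and that the threshold is $T/\ln^2T$.

For bounded values that are learnable with vanishing exploration, we construct an asymptotically individually rational and incentive compatible mechanism. Up to $o(T)$, it never earns less than the second price. When the agents regularly take turns having the highest value, it can earn more by an arbitrarily large factor, at some cost in welfare. Apart from the learning error, its gain from lying exceeds $T/\ln^2T$ by a factor that may grow arbitrarily slowly. Conversely, consider a class of slowly varying values bounded away from zero. If, uniformly over this class, an asymptotically individually rational mechanism has gain $o(T/\ln^2T)$ and guarantees the second-price revenue, then it exceeds that revenue by at most $o(T)$ throughout the class.

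## 1 Introduction

We work in the model of Nazerzadeh, Saberi and Vohra (2013), henceforth NSV. A seller has one item in each period and faces $n$ long-lived agents. The agent who gets the item finds out what it was worth to her and makes a report, which need not be honest. Values drift, and the seller has no prior over them.

NSV obtain the revenue of a second-price auction run on the expected values in every period. They describe this as the most that can be expected under such weak distributional assumptions. We ask whether it is. That is, we look for a mechanism with three properties:

1. Participation does not hurt an agent in the long run.
2. An agent gains little by misreporting, however her values evolve.
3. The long-run revenue is never below the second-price revenue, and is sometimes above it.

The answer turns on the meaning of "little". The definition in NSV only requires the gain from lying to be a vanishing fraction of utility. Under that definition all three properties can be met, for values in $[0,1]$ that are learnable with vanishing exploration. If each agent would earn a rent of $\nu$ per period in the second-price auction over long windows of time, our mechanism collects an additional $(n-1)\nu$ per period. It gives up at most a $1/n$ fraction of the welfare, asymptotically.

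On the other hand, no such improvement is possible when the gain from lying must be $o(T/\ln^2T)$. This holds even for deterministic values that are bounded away from zero and change only $\sqrt T$ times. On that class our mechanism has gain $O(\psi(T)\,T/\ln^2T)$ for any prescribed $\psi(T)\to\infty$, so the two bounds meet. The gain in the NSV mechanism is $O(T^{7/10})$ there. Its revenue is therefore unimprovable at the level of incentives it actually provides, but not at the level its definition asks for.

The difficulty is that extra revenue comes from tying periods together, while the seller sees only the past. An agent can exploit a rule with a fixed memory length by varying her reports at that time scale. Our mechanism averages over many memory lengths, and we show that the resulting errors are almost orthogonal for every sequence of reports. For the lower bound, we show that if lying gains at most $\epsilon$ per period, then correlation of an agent's values across time changes her utility by only $O(\sqrt\epsilon\,\ln T)$ per period.

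**Organization** Sections 1.1 and 1.2 discuss the application and earlier work. Section 2 gives the model and Section 3 the mechanism. Section 4 states the results and applies them to two examples, and Section 5 contains the analysis. Sections 6 and 7 give extensions and open problems. Three proofs are deferred to the appendix.

### 1.1 Applications to Online Advertising

The best advertiser for a page changes as promotions start and end. If one advertiser at a time is far ahead of the others, second prices are low although the space is valuable. A publisher could respond by selling long contracts. But pay-per-action pricing is meant for advertisers who cannot forecast their returns, and who only report results as they arrive.

Our results say that a publisher can, in principle, obtain the effect of a long contract from these reports alone. They also say what this costs. The incentive to lie, per period, can then fall no faster than $1/\ln^2T$. A publisher who wants it to fall polynomially, and who is unwilling to earn less than the second price in any market, cannot improve on second prices.

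### 1.2 Related Work

We group earlier work by whether it concerns revenue or the limits of online decisions.

#### 1.2.1 Revenue in Repeated Sales

When expected values are fixed, the second-price or VCG revenue is the usual target; see Devanur and Kakade (2009), Braverman et al. (2019), Kandasamy et al. (2023) and Ben Yahmed et al. (2024). NSV reach the same target with changing values.

With distributional knowledge, a seller can do better by linking periods (Jackson and Sonnenschein 2007, Ashlagi et al. 2016, Mirrokni et al. 2020) or by adjusting reserve prices (Kanoria and Nazerzadeh 2014). Incentives in these papers are evaluated under an assumed stochastic model.

The closest prior-free result is that of Braverman et al. (2021), who obtain a constant fraction of the second-highest *total* value. That benchmark may lie above or below ours. Their mechanism asks bidders for their total values at the outset, which agents in the present model need not know. Cai et al. (2023) extract the full surplus from buyers who run mean-based learning algorithms instead of best-responding.

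When all items are sold at once, bundling is known to raise revenue (Palfrey 1983, Jehiel et al. 2007). The offline auction behind our mechanism is an elementary one of this kind. It sacrifices the least valuable participant, in the spirit of McAfee (1992). Our contribution is its online implementation and the matching impossibility.

#### 1.2.2 Online Decisions without a Prior

Exact truthfulness is known to restrict online allocation severely; see Devanur et al. (2018) for auctions and Aleksandrov and Walsh (2020) for fair division. Lemma 10 below is a quantitative statement of this type for approximate truthfulness. It was suggested by the logarithmic norm of triangular truncation of matrices (Kwapień and Pełczyński 1970).

Choosing a random time scale to predict an arbitrary sequence is an idea of Drucker (2013); see also Feige et al. (2017) and Qiao and Valiant (2019). The optimal squared error in that problem has order $1/\ln T$. We reach $1/\ln^2T$ by using cancellation between scales, through standard Littlewood–Paley methods. We also use the random price of Becker et al. (1964), and the device of mixing in a strictly truthful mechanism, as in Nissim et al. (2012).

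## 2 Definitions and Notation

There are $n\ge2$ agents. The value of agent $i$ in period $t$ is $u_{it}\in[0,1]$. The value processes are independent across agents and unaffected by allocations. Their joint law is called the *environment*. Let $\mu_{it}=E[u_{it}\mid u_{i1},\dots,u_{i,t-1}]$ and $\mu_t=(\mu_{it})_i$.

In each period a mechanism uses earlier reports and its own randomness to give the item to at most one agent. She observes her value and makes a report. The mechanism may then charge or pay any agent. All rules are measurable and expected payments are finite.

**Incentives:** Let $U_i(T)$ be the expected value received by $i$ up to time $T$, less her expected payments, when everyone is truthful. Let $\widetilde U_i(T)$ be the supremum of this quantity over her strategies when the others are truthful. A strategy may use everything that has happened so far. The *gain from lying* is
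$$G(T)=\max_i\big(\widetilde U_i(T)-U_i(T)\big).$$
As in NSV, a mechanism is *asymptotically individually rational* if $\liminf U_i(T)\ge0$ for all $i$. It is *asymptotically incentive compatible* if $\widetilde U_i(T)/U_i(T)\to1$ for all $i$.

**Efficiency and Revenue:** Let $W(T)$ and $R(T)$ be the expected welfare and revenue under truthful reports, so $W=R+\sum_iU_i$. For $z\in[0,1]^n$, let $\gamma(z)$ be the second-highest coordinate, and put
$$m_i(z)=\max_{j\ne i}z_j,\qquad v_i(z)=\max_jz_j-m_i(z)=(z_i-m_i(z))^+.$$
We call $v_i(z)$ the *margin* of $i$. It is her utility in a second-price auction. At most one margin is positive, and $\max_jz_j=\gamma(z)+\sum_iv_i(z)$. The benchmarks are
$$W^*(T)=E\sum_{t\le T}\max_i\mu_{it},\qquad \Gamma(T)=E\sum_{t\le T}\gamma(\mu_t).$$

**Learning:** A learning algorithm explores in period $t$ with probability $\eta(t)$, by giving the item to a uniformly random agent. Its estimate $\widehat\mu_{it}\in[0,1]$ is a function of the exploration reports of $i$ before $t$ and their dates. Under truthful reports, let $\Delta_t=\max_i|\widehat\mu_{it}-\mu_{it}|$ and $D(T)=E\sum_{t\le T}\Delta_t$. We use the condition
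$$(L)\qquad \eta(t)\to0\quad\text{and}\quad D(T)=o\Big(\sum_{t\le T}\eta(t)\Big).$$
For values in $[0,1]$, its second half follows from Condition $(C1)$ of NSV.

**Definition 1** *An environment has* common rent $\nu\ge0$ *if, for some $\alpha<1$,*
$$\liminf_{s\to\infty}\ \min_{s^\alpha\le L\le s}E\Big[\min_i\frac1L\sum_{t=s-L+1}^{s}v_i(\mu_t)\Big]\ge\nu .$$

Every environment has common rent $0$. The mechanism will know neither $\nu$ nor $\alpha$.

**Definition 2** *Fix $\ell\in(0,1)$.* Season $j$ *consists of the periods $j^2\le t<(j+1)^2$. The class $\mathcal S$ consists of all deterministic environments in which each agent's value lies in $[\ell,1]$ and is constant on each season.*

These environments are easy to learn. Take $\eta(t)=t^{-1/5}$, and let $\widehat\mu_{it}$ be the latest exploration report of $i$ in the current season, or $0$ if there is none. Up to time $T$, each agent waits at most $nT^{1/5}$ periods in expectation for her first exploration in a season. Hence
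$$D(T)\le n^2T^{7/10},\tag{1}$$
and $(L)$ holds. Since values are at least $\ell$, Conditions $(C1)$ and $(C2)$ of NSV hold as well. Their Lemma 12 then bounds the gain in their mechanism by $O(T^{7/10})$.

## 3 A Dynamic Exclusion Mechanism

Suppose first that all items were sold at once, and let $V_i$ be the total margin of agent $i$. Exclude the agent $J$ with the smallest total margin, allocate efficiently among the rest, and charge VCG payments. Agent $i$ keeps $V_i-V_J$, and the seller earns the second-price revenue plus $(n-1)V_J$. We imitate this auction using trailing averages of the margins.

*Epoch* $r\ge1$ consists of the periods $2^{r-1}\le t<2^r$. Fix a nonincreasing sequence $\theta_r\in(0,1]$ such that
$$\theta_r\to0,\qquad r\theta_r^3\to\infty,\qquad \eta(t)\le\theta_r\ \text{ throughout epoch }r.\tag{2}$$
Such a sequence exists whenever $\eta(t)\to0$. Write $\theta(t)=\theta_r$ for $t$ in epoch $r$. Within epoch $r$ we abbreviate
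$$\theta=\theta_r,\qquad \rho=(1-2\theta)^+,\qquad K=\lceil r\theta\rceil,\qquad \mathcal K=\{r-K,\dots,r-1\}.$$

For a finitely supported sequence $f:\mathbb Z\to\mathbb R^n$, let $P_kf(t)$ be the average of $f$ over the $2^k$ periods ending at $t$. Inner products and norms of sequences are those of $\ell^2$. Define the soft minimum
$$\Phi(z)=-\theta\ln\Big(\frac1n\sum_ie^{-z_i/\theta}\Big).$$
It is concave, $\Phi(0)=0$, and $\min_iz_i\le\Phi(z)\le\min_iz_i+\theta\ln n$. Its gradient is a probability vector and is $(1/\theta)$-Lipschitz. Put
$$C(f)=\frac1K\sum_{k\in\mathcal K}\sum_{t\in\mathbb Z}\Phi(P_kf(t)),\qquad q^f(t)=\frac1K\sum_{k\in\mathcal K}\nabla\Phi(P_kf(t)),\qquad H(f)=C(f)-\langle q^f,f\rangle .$$
The probability vector $q^f(t)$ depends only on the terms of $f$ up to time $t$.

Let $f_t$ be the sequence equal to $v(\widehat\mu_s)$ at the periods $s\le t$ of the current epoch, and zero elsewhere. In the first period of an epoch, read $f_{t-1}$ as $0$.

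> In period $t$, take one of three steps.
>
> - With probability $\eta(t)$, *explore*: give the item free to a uniformly random agent, and pass her report to the learning algorithm.
> - With probability $\rho$, *exclude*: draw $J$ from $q^{f_t}(t)$. Give the item to an agent $i^*\ne J$ with the highest estimate. She pays $m_{i^*}(\widehat\mu_t)$. Every other agent $i$ pays $m_i(\widehat\mu_t)-\widehat\mu_{i^*t}$.
> - With probability $\sigma_t=1-\eta(t)-\rho$, *post a price*: draw an agent $i$ and a price $p\in[0,1]$ uniformly. If $\widehat\mu_{it}\ge p$, sell to $i$ at price $p$. Otherwise give the item free to agent $i+1 \pmod n$.
>
> In addition, every agent pays the fee $\rho\,(H(f_t)-H(f_{t-1}))$ and receives the rebate $(1+4\ln n)\theta$.

Figure 1: Mechanism $\mathcal M_\theta$

By (2), $\sigma_t\ge\theta\rho\ge0$. The functional $C$ plays the role of $V_J$. Drawing $J$ from the gradient of $C$ would make exclusion exactly truthful in the estimates, but that gradient depends on the future. The mechanism uses $q^f$ in its place, and the posted price limits what an agent can make of the difference.

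## 4 Main Results

**Theorem 1** *Suppose that values lie in $[0,1]$ and that $(L)$ and (2) hold. Then $\mathcal M_\theta$ is asymptotically individually rational and asymptotically incentive compatible, and*
$$G(T)\le3D(T)+O\Big(\frac{nT}{\theta(T)^5\ln^2T}\Big).$$
*If the environment has common rent $\nu$, then*
$$R(T)\ge\Gamma(T)+(n-1)\nu T-o(T),\qquad W(T)\ge W^*(T)-\frac{W^*(T)-\Gamma(T)}n-o(T).$$

Taking $\nu=0$ shows that the second-price revenue is guaranteed in every environment covered by the theorem. The next theorem applies to all mechanisms, including those that know $T$.

**Theorem 2** *There is a constant $c=c(n,\ell)$ with the following property. Let $T\ge2$ and $\epsilon,\delta\in(0,1]$. Suppose that, in every environment of $\mathcal S$, a mechanism satisfies*
$$G(T)\le\epsilon T,\qquad U_i(T)\ge-\delta T\ \text{ for all }i,\qquad R(T)\ge\Gamma(T)-\delta T.$$
*Then, in every environment of $\mathcal S$, both $R(T)-\Gamma(T)$ and $W^*(T)-W(T)$ are at most*
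$$c\,\big(\sqrt\delta+\sqrt\epsilon\,\ln T\big)\,T .$$

Efficiency is a conclusion here and is not assumed. Together the theorems locate the threshold.

**Corollary 3** *Let $0<\kappa\le n-1$. Say that a mechanism* improves on the second price *if, in every environment of $\mathcal S$, it is asymptotically individually rational and earns at least $\Gamma(T)+\kappa\nu T-o(T)$ for every common rent $\nu$ of that environment.*

1. *For every $\psi(T)\to\infty$, some mechanism improves on the second price, is asymptotically incentive compatible on $\mathcal S$, and has $G(T)=O(\psi(T)\,T/\ln^2T)$ uniformly on $\mathcal S$.*
2. *No mechanism that improves on the second price has $G(T)=o(T/\ln^2T)$ in every environment of $\mathcal S$. This holds even if all rates of convergence may depend on the environment.*

The theorems are proved in Section 5 and the corollary in Appendix A.

### 4.1 Examples

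Both examples use the learning algorithm that follows Definition 2. Note that a season that begins by time $s$ has length at most $3\sqrt s$.

#### 4.1.1 Rotating Values

In season $j$, let agent $j\bmod n$ have value $1$ and all others value $\ell$. Then $\Gamma(T)=\ell T$ and $W^*(T)=T$. In a window ending at $s$, the numbers of periods led by any two agents differ by $O(\sqrt s)$. So the environment has common rent $(1-\ell)/n$, with $\alpha=3/4$.

**Corollary 4** *With rotating values, $\mathcal M_\theta$ earns at least $\big(1-\frac{1-\ell}n-o(1)\big)T$.*

The NSV mechanism earns $(\ell+o(1))T$, so the ratio is unbounded as $\ell\to0$.

#### 4.1.2 Independently Redrawn Values

Let $F$ have finite support in $[\ell,1]$. In the environment $\mathcal E_F$, each agent's value for each season is an independent draw from $F$. Here $\mu_{it}=u_{it}$ except in the first period of a season, and (1) still holds.

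Let $Z_1,\dots,Z_n$ be independent draws from $F$. Over a window of length $L\ge s^{3/4}$ ending at $s$, the average of $v_i(u_t)$ has variance at most $3\sqrt s/L\to0$. First periods of seasons form a vanishing fraction of the window. So the environment has common rent
$$\nu=Ev_1(Z)=E\max_{i\le n}Z_i-E\max_{i\le n-1}Z_i .$$
Since $E\gamma(Z)+n\nu=E\max_{i\le n}Z_i$, Theorem 1 gives the following.

**Corollary 5** *In $\mathcal E_F$, $\mathcal M_\theta$ earns at least $\big(E\max_{i\le n-1}Z_i-o(1)\big)T$.*

Below the threshold, linking periods is of no use in this environment, even to a seller who knows $F$ and drops the second-price guarantee. Let $\mathrm{Mye}(F)$ be the optimal revenue of a Bayesian incentive compatible, interim individually rational single-item auction for $n$ bidders drawn from $F$ (Myerson 1981).

**Theorem 6** *Suppose that $G(T)=o(T/\ln^2T)$ and $U_i(T)\ge-o(T)$ for all $i$, uniformly on $\mathcal S$. Then in $\mathcal E_F$ the mechanism earns at most $(\mathrm{Mye}(F)+o(1))T$.*

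The proof is in Appendix A. For $n=2$ and $F$ uniform on an increasingly fine grid in $(0,1]$, the second-price revenue per period tends to $1/3$ and $\mathrm{Mye}(F)$ tends to $5/12$. The guarantee of Corollary 5 tends to $1/2$.

## 5 Analysis

### 5.1 Proof of Theorem 1

Fix $T$ and an epoch $r$ that begins by time $T$. Let $I$ be the part of that epoch up to $T$.

The functional $C$ is concave and $C(0)=0$. Its gradient is
$$\nabla C(f)=\frac1K\sum_{k\in\mathcal K}P_k^*\,\nabla\Phi(P_kf),$$
where $P_k^*$ averages over the $2^k$ periods *starting* at $t$. Each term $\nabla C(f)(t)$ is a probability vector. The first lemma, proved in Appendix A, says that $q^f$ is close to this gradient for every input.

**Lemma 7** *For every finitely supported $f$, we have $\|\nabla C(f)-q^f\|\le\dfrac{35}{\theta K}\|f\|$.*

Let $f$ be a sequence of margin vectors supported on $I$. Then $\|f\|\le2^{r/2}$, so
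$$\|\nabla C(f)-q^f\|\le\beta:=\frac{35\cdot2^{r/2}}{r\theta^2}.\tag{3}$$
Each $P_kf$ is supported on at most $2^r$ periods. Hence, for every agent $i$,
$$C(f)\le\sum_{t}f(t)_i+2^r\theta\ln n.\tag{4}$$

In what follows we replace each period's utility, revenue or welfare by its conditional expectation given all earlier values, reports and random draws. This does not change expected totals. The vectors $\mu_t$ and $\widehat\mu_t$ are determined by that past. Let $\Theta(T)=\sum_{t\le T}\theta(t)$.

**Lemma 8** *For every agent $i$,*
$$U_i(T)\ge\Theta(T)-3D(T),\qquad \widetilde U_i(T)-U_i(T)\le3D(T)+O\Big(\frac{nT}{\theta(T)^5\ln^2T}\Big).$$

**Proof:** Run all strategies of $i$ on the same values and the same randomness of the mechanism. Exploration does not depend on reports, so the other agents' estimates do not depend on her strategy. Let $a_t$ be her own estimate under a given strategy, and let $d_t=|a_t-\mu_{it}|$. For $t\in I$ put
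$$z_t=(\mu_{it},\widehat\mu_{-i,t}),\qquad z'_t=(a_t,\widehat\mu_{-i,t}),\qquad f(t)=v(z_t),\qquad f'(t)=v(z'_t).$$
Extend $d$, $f$ and $f'$ by zero outside $I$. When one coordinate of $z$ moves, at most one margin changes at a time, and it changes at unit speed. Thus $\|f(t)-f'(t)\|_1\le d_t$.

Purchases at the posted price give her
$$\frac{\sigma_t}n\int_0^{a_t}(\mu_{it}-p)\,dp=\frac{\sigma_t}{2n}\big(\mu_{it}^2-d_t^2\big).$$
Let $b_t$ be the sum of $\sigma_t\mu_{it}^2/2n$, the expected value of free items, and the rebate. It does not depend on her strategy, and $b_t\ge(1+4\ln n)\theta$.

If $J$ is excluded, her utility from that step is $X_t(J)=(z_t)_{i^*}-m_i(z_t)$. Since $i^*$ maximizes $z'_t$ over the agents other than $J$,
$$f'(t)_i-f'(t)_J-d_t\ \le\ X_t(J)\ \le\ f(t)_i-f(t)_J.\tag{5}$$
The law of $J$ is $q^{f'}(t)$, and the fees add up to $\rho H(f')$. Her utility over $I$ is therefore
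$$S=\sum_{t\in I}\Big(b_t-\frac{\sigma_td_t^2}{2n}\Big)+\rho\Big(\sum_{t\in I}E_JX_t(J)-H(f')\Big).$$
We compare it with a quantity that does not depend on her strategy,
$$B=\sum_{t\in I}b_t+\rho\Big(\sum_tf(t)_i-C(f)\Big).$$

Concavity gives $C(f)-C(f')\le\langle\nabla C(f'),f-f'\rangle$. Combining this with the upper bound in (5), with (3), and with $\sigma_t\ge\theta\rho$, we get for every strategy
$$S-B\le\rho\Big(\langle\nabla C(f')-q^{f'},f-f'\rangle-\frac{\theta\|d\|^2}{2n}\Big)\le\rho\Big(\beta\|d\|-\frac{\theta\|d\|^2}{2n}\Big)\le\frac{n\beta^2}{2\theta}.\tag{6}$$

The lower bound in (5) gives
$$\sum_{t\in I}E_JX_t(J)-H(f')\ge\sum_tf'(t)_i-C(f')-\sum_td_t .$$
The functional $f\mapsto\sum_tf(t)_i-C(f)$ has partial derivatives in $[-1,1]$, so replacing $f'$ by $f$ on the right costs at most $\sum_td_t$. Also $\sigma_td_t^2/2n\le d_t$. If she is truthful then $d_t\le\Delta_t$, and hence
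$$S\ge B-3\sum_{t\in I}\Delta_t.\tag{7}$$

Now sum over epochs. We have $\beta^2/\theta=35^2\,2^r/(r^2\theta_r^5)$ and $\theta_r\ge\theta(T)$, so (6) and (7) give the second claim. By (4), $B\ge\sum_{t\in I}b_t-2^r\theta_r\ln n$. Since $\theta_r$ is nonincreasing, $\sum_r2^r\theta_r\le4\Theta(T)$ over the epochs that begin by $T$. With (7) this gives the first claim. □

By $(L)$ and (2), $D(T)=o(\Theta(T))$. Also $\theta(T)^3\ln T\to\infty$ and $\Theta(T)\ge\theta(T)T$, so $T/(\theta(T)^5\ln^2T)=o(\Theta(T))$. Hence $U_i(T)\ge(1-o(1))\Theta(T)$ and $G(T)=o(\Theta(T))$. This proves asymptotic individual rationality and incentive compatibility. The next lemma completes the proof of Theorem 1.

**Lemma 9** *The revenue and welfare bounds of Theorem 1 hold.*

**Proof:** Let all agents be truthful. Put $f(t)=v(\widehat\mu_t)$ and $f^*(t)=v(\mu_t)$ on $I$, and zero elsewhere. Then $\|f(t)-f^*(t)\|_\infty\le2\Delta_t$, so $|C(f)-C(f^*)|\le2\sum_{t\in I}\Delta_t$. By concavity, (3) and (2),
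$$\langle q^f,f\rangle\le\langle\nabla C(f),f\rangle+\beta2^{r/2}\le C(f)+o(2^r).\tag{8}$$

When $J$ is excluded, the payments of that step add up to
$$\sum_im_i(\widehat\mu_t)-(n-1)m_J(\widehat\mu_t)=\gamma(\widehat\mu_t)+(n-1)v_J(\widehat\mu_t).$$
Including the $n$ fees and the rebates, the revenue over $I$ is at least
$$\rho\Big(\sum_{t\in I}\gamma(\widehat\mu_t)+nC(f)-\langle q^f,f\rangle\Big)-o(2^r)\ \ge\ \rho\Big(\sum_{t\in I}\gamma(\mu_t)+(n-1)C(f^*)\Big)-2n\sum_{t\in I}\Delta_t-o(2^r).$$

For large $r$, every $k\in\mathcal K$ and $t\in I$ satisfy $2^k\ge2^{(1-\theta)r-1}\ge t^\alpha$. At least $|I|-2^k$ windows of length $2^k$ lie inside $I$. On each of them $E\,\Phi(P_kf^*(t))\ge\nu-o(1)$ by Definition 1, and on all other windows $\Phi\ge0$. Since $\sum_{k\in\mathcal K}2^k\le2^r$ and $K\to\infty$, we get $EC(f^*)\ge\nu|I|-o(2^r)$. Summing over epochs, with $\rho\to1$ and $D(T)=o(T)$, gives the revenue bound.

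In an exclusion step, the winner's expected value is at least $\max_i\mu_{it}-f(t)_J-2\Delta_t$. By (8), and by (4) averaged over $i$,
$$\langle q^f,f\rangle\le\frac1n\sum_{t\in I}\sum_iv_i(\mu_t)+2\sum_{t\in I}\Delta_t+o(2^r).$$
Summing over epochs gives the welfare bound. □

### 5.2 Proof of Theorem 2

Fix $T$, and let $w_j$ be the fraction of the first $T$ periods that lie in season $j$. By adding seasons of weight zero, we may take the number $N$ of seasons to be a power of two with $2\le N\le T$. Write $\langle y,y'\rangle_w=\sum_jw_jy_jy'_j$.

Fix an agent and the values of her rivals. When her seasonal values are $a\in[\ell,1]^N$, let $U(a)$ be her truthful utility divided by $T$. Let $x_j(a)$ be her expected share of the items of season $j$ sold by time $T$. Two facts hold:

- **(A)** $x_j(a)\in[0,1]$ depends only on $a_1,\dots,a_j$.
- **(B)** $U(a')\ge U(a)+\langle x(a),a'-a\rangle_w-\epsilon$ for all $a,a'$.

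Fact (A) holds because the mechanism sees only past reports. Fact (B) holds because an agent with values $a'$ can report as if they were $a$. In particular, $U$ is bounded.

**Lemma 10** *Suppose that (A) and (B) hold with $0<\epsilon\le1$. Let $a$ and $a'$ be random vectors in $[\ell,1]^N$, each taking finitely many values, such that $a_j$ and $a'_j$ have the same law for every $j$. Then*
$$|EU(a)-EU(a')|\le\zeta:=60\sqrt\epsilon\,\log_2N .$$

**Proof:** We remove the dependence between coordinates one dyadic level at a time. At each level we move only the earlier half of each block, in a direction that its allocation cannot detect.

*Step 1: a stationary process.* Let $o=(\ell,\dots,\ell)$. For $p\in\{2,4\}$ and $y\in[0,1]$, let $\tau_p(y)=\min\{1,py,p(1-y)\}$. Take independent copies $(a^l)_{l\in\mathbb Z}$ of $a$ and an independent uniform $\varphi\in[0,1)$. For real $y$ define
$$A(y)=o+\tau_p(\{y+\varphi\})\,\big(a^{\lfloor y+\varphi\rfloor}-o\big),$$
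where $\{\cdot\}$ denotes the fractional part. This process is stationary, continuous and piecewise linear, and it takes values in $[\ell,1]^N$.

The second difference $A_j(y)+A_j(-y)-2A_j(0)$ is the sum, over the kinks $y'$ of $A_j$, of $(|y|-|y'|)^+$ times the jump in slope at $y'$. For $p=4$ the kinks lie on three uniformly shifted copies of $\mathbb Z$, with jumps of size at most $8$, $4$ and $4$. For $p=2$ they lie on two such copies, with jumps of size at most $4$. Since $\int(|y|-|y'|)^+dy'=y^2$,
$$E\,|A_j(y)+A_j(-y)-2A_j(0)|\le16y^2.\tag{9}$$

Let $\xi$ be independent of everything else and uniform on $[-2,-1]\cup[1,2]$. Then $\lfloor\xi+\varphi\rfloor\ne0$, and $\{\xi+\varphi\}$ is uniform given $\varphi$. So $A(\xi)$ is an independent copy of $A(0)$.

*Step 2: one level.* Split the coordinates into consecutive blocks of size $2^k$. Let $Z^k$ be a vector with independent blocks, each distributed as the corresponding block of $A(0)$. We claim that, for $1\le k\le\log_2N$,
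$$|EU(Z^k)-EU(Z^{k-1})|\le10\sqrt\epsilon.\tag{10}$$

Give each block $Q$ of size $2^k$ an independent copy $(A^Q,\xi^Q)$. For $s\in[0,1]$, let $Y(s)$ agree with $A^Q(s\xi^Q)$ on the earlier half of $Q$, and with $A^Q(0)$ on the later half. Then $Y(0)$ has the law of $Z^k$, and $Y(1)$ has the law of $Z^{k-1}$.

Fix $s$ and $s+h$ in $[0,1]$, and a coordinate $j$ in the earlier half of $Q$. By stationarity, the process $\widetilde A(y)=A^Q(s\xi^Q+y)$ has the law of $A$ and is independent of $\xi^Q$. By (A), $x_j(Y(s))$ is a function of $\widetilde A(0)$ and the earlier blocks. Averaging over the sign of $\xi^Q$ therefore gives
$$E\big[x_j(Y(s))\,(Y_j(s+h)-Y_j(s))\big]=\tfrac12E\Big[x_j(Y(s))\big(\widetilde A_j(h\xi^Q)+\widetilde A_j(-h\xi^Q)-2\widetilde A_j(0)\big)\Big].$$
By (9) and $E\xi^2=7/3$, this is at least $-19h^2$. Coordinates in the later halves do not move. So (B) yields
$$EU(Y(s+h))\ge EU(Y(s))-19h^2-\epsilon$$
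for either sign of $h$. Crossing $[0,1]$ in $M=\lceil4/\sqrt\epsilon\,\rceil$ equal steps, in each direction, bounds the left side of (10) by $19/M+M\epsilon\le10\sqrt\epsilon$.

*Step 3: conclusion.* The vector $Z^{\log_2N}$ has the law of $A(0)$, while the law of $Z^0$ depends only on the laws of the coordinates of $a$. Write $\Psi_p(a)=EU(A(0))$. By (10),
$$|\Psi_p(a)-\Psi_p(a')|\le20\sqrt\epsilon\,\log_2N .$$
Now $\tau_2(\varphi)$ is uniform on $[0,1]$, while $\tau_4(\varphi)$ equals $1$ with probability $1/2$ and is otherwise uniform. Hence $EU(a)=2\Psi_4(a)-\Psi_2(a)$, and the lemma follows. □

**Proof of Theorem 2:** Divide all totals by $T$, and let $h=\sqrt{(n+1)\delta+\epsilon}$. Since $R\le W+n\delta\le n+1$, the theorem is trivial if $h>1$. So assume $h\le1$.

Fix an agent $i$ and the values of her rivals. Let $m\in[\ell,1]^N$ be the highest rival value in each season. We show that she keeps nearly her second-price rent $\langle\mathbf 1,g\rangle_w$, where $g=(a-m)^+$.

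*Step 1: ties leave no rent.* If $a=m$, the two highest values are equal in every season, so $\Gamma=W^*$. The utilities then sum to $W-R\le\delta$, which gives $U(m)\le n\delta$. By (B), for every $a$,
$$\langle x(a),m-a\rangle_w\le U(m)-U(a)+\epsilon\le h^2.\tag{11}$$
This holds for every agent in every environment of $\mathcal S$.

*Step 2: a small lead wins nearly everything.* Give $i$ the values $\bar a=m+h(\mathbf 1-m)$. Each rival now faces the highest competing values $\bar a$, and her own values are at most $m$. By (11), her shares $x'$ satisfy $\langle x',\mathbf 1-m\rangle_w\le h$.

Let $x^0$ be the unsold shares. In this environment $\Gamma=\langle\mathbf 1,m\rangle_w$, so
$$\Gamma-(n+1)\delta\ \le\ W\ \le\ \langle\mathbf 1-x^0,\bar a\rangle_w\ \le\ \Gamma+h-\ell\langle x^0,\mathbf 1\rangle_w .$$
Hence $\langle x^0,\mathbf 1\rangle_w\le2h/\ell$, and
$$\langle\mathbf 1-x(\bar a),\mathbf 1-m\rangle_w\le(n-1+2/\ell)h.$$
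For any $a$, we have $(a\vee m)-\bar a=g-h(\mathbf 1-m)$ and $0\le g\le\mathbf 1-m$. So (B) and $U(\bar a)\ge-\delta$ give
$$U(a\vee m)\ge\langle\mathbf 1,g\rangle_w-(n+1+2/\ell)h.$$

*Step 3: she can decline the seasons she does not want.* A uniform choice from $(a,m)$ has the same coordinate laws as a uniform choice from $(a\vee m,a\wedge m)$. By Lemma 10,
$$U(a)\ \ge\ U(a\vee m)+U(a\wedge m)-U(m)-2\zeta\ \ge\ \langle\mathbf 1,g\rangle_w-(n+2+2/\ell)h-2\zeta .$$

The second-price rents of all agents sum to $W^*-\Gamma$, and their utilities sum to $W-R$. Therefore
$$(R-\Gamma)+(W^*-W)\le n\big((n+2+2/\ell)h+2\zeta\big).$$
Since $R-\Gamma\ge-\delta$ and $W^*-W\ge0$, both conclusions follow. □

## 6 Extensions

### 6.1 Allowing the Agents to Bid

The lower bounds use the way information reaches the mechanism only through (A) and (B). They remain true if every agent observes and bids her current value before every period. The obstacle is thus the seller's ignorance of future values, and better feedback about the present does not remove it.

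### 6.2 Efficient Mechanisms

Unlike the NSV mechanism, $\mathcal M_\theta$ is not asymptotically efficient. The usual envelope argument shows that some loss of welfare is needed for any improvement in revenue.

**Proposition 11** *If $G(T)=o(T)$, $U_i(T)\ge-o(T)$ for all $i$, and $W(T)\ge W^*(T)-o(T)$, uniformly on $\mathcal S$, then $R(T)\le\Gamma(T)+o(T)$ on $\mathcal S$.*

**Proof:** Use the notation of Section 5.2, and let $\epsilon=o(1)$ bound all three errors divided by $T$. Put $a^s=(a\wedge m)+sg$. The welfare loss at $a^s$ is at least $s\langle\mathbf 1-x(a^s),g\rangle_w$, so $\langle x(a^s),g\rangle_w\ge\langle\mathbf 1,g\rangle_w-\epsilon/s$. Applying (B) along $s=1/M,2/M,\dots,1$ gives
$$U(a)\ge\langle\mathbf 1,g\rangle_w-1/M-(2M+1)\epsilon .$$
Take $M=\lceil\epsilon^{-1/2}\rceil$ and sum over the agents. □

## 7 Discussion and Open Problems

**The Best Coefficient:** When all agents have the same long-run rent $\nu$, the gap between the second price and the full surplus is $n\nu$ per period. Our mechanism collects $(n-1)\nu$ of it. We do not know whether $n-1$ can be improved while keeping the second-price guarantee. We also do not know whether the factor $\psi(T)$ in Corollary 3 can be replaced by a constant.

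**Ex-post Individual Rationality:** Our participation guarantee is in expectation, as in the main theorem of NSV. An agent may be charged in a period in which she gets nothing. It is open whether the same revenue is possible when cumulative payments may never exceed cumulative reports.

**Other Value Processes:** We claim no extra revenue in the two examples of NSV. With fixed means the common rent is zero, and reflected Brownian values are unbounded. The best prior-free revenue for values that change on the scale of the horizon itself remains to be determined.

## A Omitted Proofs

**Proof of Lemma 7:** Let $g_k=\nabla\Phi(P_kf)-\nabla\Phi(0)$, which is finitely supported. Since $P_k^*$ fixes constant sequences,
$$e:=K\big(\nabla C(f)-q^f\big)=\sum_{k\in\mathcal K}(P_k^*-\mathrm{Id})g_k .$$
The Fourier multiplier of $P_k$ is $p_k(\omega)=2^{-k}\sum_{l=0}^{2^k-1}\exp(-\mathrm il\omega)$. For $0<|\omega|\le\pi$ it satisfies
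$$|p_k(\omega)|\le\min\Big\{1,\frac{\pi}{2^k|\omega|}\Big\},\qquad|1-p_k(\omega)|\le\min\{2,\,2^{k-1}|\omega|\}.$$

For $j\ge0$, let $\Pi_j$ be the projection onto the band $\pi/2<2^j|\omega|\le\pi$. These bands partition the nonzero frequencies. Let $\partial_jg(t)=g(t)-g(t-2^j)$. The multiplier of $\partial_j$ has modulus at most $\min\{2,2^j|\omega|\}$ everywhere, and at least $1$ on band $j$. Hence
$$\|\Pi_j(P_k^*-\mathrm{Id})g_k\|\le2\min\{1,2^{k-j}\}\,\|\partial_jg_k\|\le\frac2\theta\min\{1,2^{k-j}\}\,\|\partial_jP_kf\|,$$
where the second step uses the Lipschitz bound on $\nabla\Phi$ in each period.

We have $\sum_k\min\{1,4^{k-j}\}2^{j-k}=\sum_k2^{-|k-j|}\le3$. So the Cauchy–Schwarz inequality gives
$$\|e\|^2=\sum_j\|\Pi_je\|^2\le\frac{12}{\theta^2}\sum_{j,k}2^{k-j}\|\partial_jP_kf\|^2 .$$
By Plancherel's theorem, the last sum is at most $\|f\|^2$ times the supremum over $\omega\ne0$ of
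$$\Big(\sum_j\min\Big\{2^j|\omega|,\frac4{2^j|\omega|}\Big\}\Big)\Big(\sum_k\min\Big\{2^k|\omega|,\frac{\pi^2}{2^k|\omega|}\Big\}\Big).$$
Each factor splits into two geometric series. The first factor is at most $8$ and the second at most $4\pi$. Since $12\cdot32\pi<35^2$, the lemma follows. □

**Proof of Corollary 3:** For part 1, we may assume $\psi\ge1$. Use the learning algorithm of (1), and take
$$\theta_r=\max\Big\{r^{-1/4},\ \sup_{t\ge2^{r-1}}\eta(t),\ \sup_{t\ge2^{r-1}}\psi(t)^{-1/5}\Big\}.$$
Then (2) holds and $\theta(T)^{-5}\le\psi(T)$. The claim follows from Theorem 1 and (1).

For part 2, suppose that such a mechanism exists, and fix a small $\lambda>0$. Call $T\ge2$ *bad* for an environment if $G(T)>\lambda T/\ln^2T$, or $U_i(T)<-\lambda T$ for some $i$, or $R(T)<\Gamma(T)-\lambda T$. Each environment of $\mathcal S$ has finitely many bad times. Whether $T$ is bad depends only on the seasons that begin by $T$.

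A *prefix* specifies all values for finitely many initial seasons. There is a prefix such that no environment starting with it has a bad time after it ends. Otherwise we could extend prefixes repeatedly, adding a bad time at each extension, and obtain an environment with infinitely many. Fix such a prefix, and let $T_0$ be its length in periods.

Modify the mechanism so that, during the first $T_0$ periods, it replaces each report by the value that the prefix prescribes. In any environment, the modified mechanism allocates and charges as the original does in the environment with this prefix substituted. The substitution changes $\Gamma(T)$, and the utility of any strategy, by at most $T_0$. So for large $T$ the modified mechanism satisfies the hypotheses of Theorem 2 with $\delta=2\lambda$ and $\epsilon=2\lambda/\ln^2T$.

Under truthful reports, the two mechanisms agree in environments that start with the prefix. In all of these, for large $T$,
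$$R(T)\le\Gamma(T)+2c\sqrt{2\lambda}\,T .$$
One of them continues with the rotating values of Section 4.1.1 and has common rent $(1-\ell)/n$. This is a contradiction once $2c\sqrt{2\lambda}<\kappa(1-\ell)/n$. □

**Proof of Theorem 6:** The revenue in $\mathcal E_F$ is the average revenue over a random member of $\mathcal S$. For agent $i$, average the functions $U$ and $x$ of Section 5.2 over her rivals' values. The averages still satisfy (A) and (B), with $\epsilon=o(1/\ln^2T)$, so $\zeta=o(1)$.

Let $a$ have independent coordinates with law $F$. For $y$ in the support of $F$, define
$$\bar u_i(y)=U(y,\dots,y),\qquad\bar x_i(y)=\sum_jw_j\,E[x_j(a)\mid a_j=y].$$
By Lemma 10, if every coordinate of a random vector has the same law $F'$ on this support, then its expected utility is within $\zeta$ of $E_{y\sim F'}\,\bar u_i(y)$.

Fix support points $y$ and $y'$, and let $F(y)>0$ be the mass of $y$. Obtain $a'$ from $a$ by changing every coordinate equal to $y$ into $y'$. Taking expectations in (B) gives
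$$F(y)\big(\bar u_i(y')-\bar u_i(y)\big)+2\zeta\ \ge\ EU(a')-EU(a)\ \ge\ F(y)\,\bar x_i(y)(y'-y)-\epsilon .$$
Consequently
$$\bar u_i(y')\ge\bar u_i(y)+\bar x_i(y)(y'-y)-o(1),\qquad\bar u_i(y)\ge-o(1),\tag{12}$$
and
$$R(T)/T=\sum_iE_{y\sim F}\big[y\,\bar x_i(y)-\bar u_i(y)\big]+o(1).\tag{13}$$

The functions $\bar x_i$ are the interim allocations of a feasible single-item rule. Given a profile of bids, this rule draws season $j$ with probability $w_j$ and allocates according to the expected shares in that season, conditional on its values being that profile.

If $\limsup R(T)/T\le0$, there is nothing to prove. Otherwise take a subsequence that attains the limit superior. By (12) and (13), the numbers $\bar u_i(y)$ are bounded along it. Pass to a further subsequence on which they and the allocation rule converge. By (12), the limit rule with interim payments $y\,\bar x_i(y)-\bar u_i(y)$ is Bayesian incentive compatible and interim individually rational. By (13), its revenue is $\limsup R(T)/T$, which is therefore at most $\mathrm{Mye}(F)$. □
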